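# The Approximation Threshold of Multi-model Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

A multi-model Markov decision process (MMDP) asks for one policy that maximizes a weighted sum of expected rewards in $M$ competing models. Steimle, Kaufman, and Denton showed that finding the best Markov policy is NP-hard. When rewards are nonnegative, solving the models separately and keeping the best of the $M$ resulting policies secures a fraction $1/M$ of the optimum. We prove that, unless P = NP, no polynomial-time algorithm guarantees a larger constant fraction. This holds for every fixed $M\ge2$, with three decision epochs and $O(M^3\log^2M)$ actions, and also with two actions and $O(\log M)$ epochs. We give algorithms showing that three epochs, and the logarithmic order, are necessary. For two epochs, $A$ actions, and fixed $M$, the best achievable fraction is $(1+A^{-1/2+o(1)})/M$.

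*Key words:* Markov decision processes; parameter ambiguity; approximation algorithms; hardness of approximation

## 1. Introduction

A Markov decision process (MDP) with known parameters can be solved efficiently by backward induction. In practice, a decision maker (DM) may hold several credible estimates of those parameters. Steimle, Kaufman, and Denton (2021) formulated the MMDP for this situation. In its *non-adaptive* version, the DM weights the models and chooses a single Markov policy to maximize the weighted value. Their central complexity result is that this problem is NP-hard.

NP-hardness of exact optimization leaves two questions open. How much of the optimal value can a fast method guarantee? Does the answer improve when the numbers of models, actions, and decision epochs are all bounded? This article addresses both.

### 1.1. Relevance to medical decision making

The reduction of Steimle et al. uses one model for each clause of a formula. Their cardiovascular case study has only two models, and these differ only in the risk of adverse events. One might hope that either feature allows near-optimal policies to be computed efficiently. We show that the two features together do not allow a worst-case guarantee above one half.

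### 1.2. Contributions

Our main result, Theorem 1, says that it is NP-hard to tell whether one policy is nearly optimal in *all* $M$ models, or whether every policy collects in total little more than the value of *one* model. The numbers of models, actions, and epochs are fixed and do not depend on the accuracy parameter. Only the number of states grows.

Table 1 lists the resulting bounds, together with the guarantees of our algorithms.

**Table 1.** Best polynomial-time approximation ratio with $M$ models, $A$ actions, $T$ epochs, and nonnegative rewards, assuming P ≠ NP.

| Regime | Best ratio | Result |
|---|---|---|
| $T\ge3$, $A\ge 2^{16}M^3\lceil\log_2M\rceil^2$ | exactly $1/M$ | Corollary 1 |
| $A\ge2$, $T\ge(6+o(1))\log_2M$ | exactly $1/M$ | Corollary 1 |
| $M=A=2$, $T\ge38$ | exactly $1/2$ | Corollary 1 |
| $A^{T-1}<M$ | larger than $1/M$ | Proposition 2 |
| $T=2$, $M$ fixed, $A\to\infty$ | $(1+A^{-1/2+o(1)})/M$ | Theorem 2 |
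| all $M,A,T\ge2$ | $\min\{M,A^{T-1}\}^{-\Theta(1)}$ | Corollary 3 |

### 1.3. Organization of the paper

Section 2 states the published results we use and reviews related work. Section 3 defines the problem. Section 4 presents the hardness results, Section 5 the algorithms, and Section 6 the conclusions. Proofs are in Appendix A.

## 2. Background and literature review

### 2.1. Results used in the analysis

Write $[n]=\{1,\dots,n\}$. A *2-to-1 game* consists of disjoint finite vertex sets $U,U'$ and a rational probability distribution on a finite set of edges. Each edge $e$ has endpoints $u\in U$ and $u'\in U'$. It carries a map $\phi_e:[2L]\to[L]$ under which every point has exactly two preimages. A labeling $\ell$ maps $U$ to $[L]$ and $U'$ to $[2L]$, and it satisfies $e$ if $\phi_e(\ell(u'))=\ell(u)$. The *value* of the game is the largest probability, over labelings, that a random edge is satisfied.

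**Fact 1** (Dinur et al. 2018, Barak et al. 2019, Khot et al. 2023). *For every $\delta>0$ there is an $L$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.*

The *maximal correlation* of two random variables is the largest correlation between a function of the first and a function of the second. For a function $f$ of independent coordinates, the *influence* $\mathrm{Inf}_i(f)$ is the expected variance of $f$ given all coordinates except the $i$th.

**Fact 2.** *Let $(y_i,z_i)$, $i\in[L]$, be independent copies of a finitely supported pair with maximal correlation at most $\rho\le1/2$. For every $\gamma>0$ there is a $\tau>0$, independent of $L$, with the following property. If $g(y)$ and $f(z)$ take values in $[0,1]$ and $\min\{\mathrm{Inf}_i(g),\mathrm{Inf}_i(f)\}\le\tau$ for every $i$, then*
$$(\mathbb Eg\,\mathbb Ef)^{1+2\rho}-\gamma\ \le\ \mathbb E[g(y)f(z)]\ \le\ (\mathbb Eg\,\mathbb Ef)^{1-\rho}+\gamma .$$

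This combines two known results. Mossel (2010, Theorem 1.14 and Proposition 1.15) bounds $\mathbb E[gf]$ on both sides, up to $\gamma$, by probabilities that two $\rho$-correlated standard Gaussians lie in half-lines of measures $\mathbb Eg$ and $\mathbb Ef$. By Gaussian hypercontractivity (Nelson 1973) and its reverse form (Borell 1982), these probabilities lie between $(\mathbb Eg\,\mathbb Ef)^{1/(1-\rho)}$ and $(\mathbb Eg\,\mathbb Ef)^{1/(1+\rho)}$. Finally, $1/(1-\rho)\le1+2\rho$ and $1/(1+\rho)\ge1-\rho$.

**Fact 3** (Alon and Naor 2006). *There are an absolute constant $c_0>0$ and a deterministic polynomial-time algorithm that, given a rational matrix $B$, finds a sign vector $\xi$ for which $\|B\xi\|_1$ is at least $c_0$ times its maximum over sign vectors.*

### 2.2. Parameter ambiguity and related work

Steimle et al. (2021) prove NP-hardness of the finite-horizon weighted problem, and Buchholz and Scheftelowitsch (2019) prove it for the infinite-horizon problem. Hardness of exact optimization with two models is attributed to Le Tallec (2007) by Benyamine et al. (2026).

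The closest inapproximability result we know is due to Brown (2021, Theorem 9). It rules out a ratio of $7/8+\varepsilon$ for the average reward over a set of MDPs whose number grows with the input. Lusena et al. (2001) prove inapproximability for general partially observable MDPs, where the hidden information is not limited to one static parameter with $M$ values. Su and Petrik (2023) give a coordinate ascent method for MMDPs that reaches a local optimum.

For the max-min objective, Li (2025) proves NP-hardness with two transition kernels, and Bovy et al. (2026) prove $\exists\mathbb R$-completeness for randomized Markov policies. Both results concern exact optimization. History-dependent policies pose a different problem, for which Burago et al. (1996) and Bordais and Raskin (2026) give approximation algorithms.

Our reduction uses the long-code and influence-decoding method of Khot et al. (2007), with coordinates grouped in pairs as in Dinur et al. (2009). The idea of forcing every set of positive density to be hit with probability polynomial in that density comes from hardness results for hypergraphs (Guruswami et al. 2002, Holmerin 2002). Our two-epoch algorithm is in the spirit of Håstad (2008), who used semidefinite programming to beat random assignment for constraints on two variables. The step specific to our hardness proof is a two-round test in which the gain in the other models is offset by the loss in the favored model. This gives an exact threshold with fixed parameters.

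## 3. Multi-model Markov decision processes

An MMDP has $T$ decision epochs, a finite state space, $A$ actions, and $M$ models with positive weights $\lambda_m$ summing to one. Model $m$ has an initial distribution $\mu^m$, transition probabilities $p_t^m(s'\mid s,a)$, rewards $r_t^m(s,a)$, and terminal rewards $r_{T+1}^m(s)$. All data are explicitly listed rational numbers. We assume nonnegative rewards, so that approximation ratios are meaningful.

Let $\Pi^{MR}$ and $\Pi^{MD}$ be the randomized and deterministic Markov policies. These may depend on the epoch. Let $v^m(\pi)$ be the expected total reward of $\pi$ in model $m$, and let $V_m=\max_\pi v^m(\pi)$.

**Definition 1 (Non-adaptive weighted value problem).** Find a policy attaining
$$W^*=\max_{\pi\in\Pi^{MR}}W(\pi),\qquad W(\pi)=\sum_{m=1}^M\lambda_mv^m(\pi).$$

The objective is affine in each distribution $\pi_t(\cdot\mid s)$ separately. Hence some policy in $\Pi^{MD}$ is optimal, as Steimle et al. showed.

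**Definition 2 (Approximation threshold).** Consider instances with at most $M$ models, $A$ actions, and $T$ epochs. The threshold $R^*(M,A,T)$ is the supremum of the ratios $R$ for which a deterministic polynomial-time algorithm always returns a Markov policy with $W(\pi)\ge RW^*$.

Our hard instances have a restricted form. In a *goal MMDP*, the models share their initial distribution and have time-independent transitions. The only reward is a terminal reward of 1 in a common absorbing goal state, and $V_m=1$ for every $m$.

## 4. Analysis of MMDPs

### 4.1. The approximation threshold

For $M,A\ge2$, define
$$K_M=\big(256\,M\lceil\log_2M\rceil\big)^2,\qquad T_0(M,A)=\lceil\log_AK_M\rceil+\lceil\log_A(MK_M)\rceil+\lceil\log_AM\rceil .$$
Thus $T_0(M,A)=3$ when $A\ge MK_M$. Also $T_0(M,2)=(6+o(1))\log_2M$ and $T_0(2,2)=38$.

**Theorem 1.** *Fix $M,A\ge2$, $T\ge T_0(M,A)$, and $\varepsilon\in(0,1/3)$. For goal MMDPs with $M$ models, $A$ actions, and $T$ epochs, it is NP-hard to distinguish the following cases.*

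* *(Yes) Some $\pi\in\Pi^{MD}$ has $v^m(\pi)\ge1-\varepsilon$ for every $m$.*
* *(No) Every $\pi\in\Pi^{MR}$ has $\sum_mv^m(\pi)\le1+\varepsilon$.*

Solving the models separately gives the bounds
$$\max_m\lambda_mV_m\ \le\ W^*\ \le\ \sum_m\lambda_mV_m. \tag{1}$$
The upper bound is the wait-and-see bound of Steimle et al. Theorem 1 shows that it is hard to tell at which end of this interval $W^*$ lies.

**Corollary 1.** *Let $M,A,T,\varepsilon$ be as in Theorem 1. Fix any weights $\lambda_m$ and any positive rational values $V_m$. On MMDPs with these weights and single-model optima, it is NP-hard to distinguish*
$$W^*\ge(1-\varepsilon)\sum_m\lambda_mV_m\qquad\text{from}\qquad W^*\le(1+\varepsilon)\max_m\lambda_mV_m .$$
*In particular, $R^*(M,A,T)=1/M$ unless* P = NP.

The threshold is unchanged when only the risk of an adverse event is ambiguous. Say that the models *differ only in event risk* if they share rewards and initial distribution and have transitions
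$$p^m(\cdot\mid s,a)=(1-\bar p^m(s))\,q(\cdot\mid s,a)+\bar p^m(s)\,\mathbf 1_{\dagger}(\cdot).$$
Here $q$ is a common kernel and $\dagger$ is an absorbing state with no reward.

**Corollary 2.** *For $M,A\ge2$ and $2T_0(M,A)$ epochs, achieving any constant ratio above $1/M$ is NP-hard even when the models differ only in event risk.*

A constant gap is already present at the smallest nontrivial parameters.

**Proposition 1.** *Unless* P = NP, *$R^*(2,2,2)\le50/51$.*

### 4.2. Construction of the hard instances

Fix $M\ge2$ and an integer $K\ge4M^2$, and put $\rho=M/\sqrt K\le1/2$. For $a\in[K]$ and $m\in[M]$, define a channel from $[K]$ to $[M]^2$ by
$$C_{a,m}(z,z'\mid y)=\begin{cases}\mathbf 1\{z=z'=m\},&y=a,\\[4pt] \dfrac{K/M^2-\mathbf 1\{z=z'=m\}}{K-1},&y\ne a.\end{cases}$$
The channel writes the name of the model when its input equals $a$. Otherwise it compensates, so that its output alone carries no information.

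**Lemma 1.** *If the input of $C_{a,m}$ is uniform, then its output is uniform, and the maximal correlation of input and output is at most $\rho$.*

Given a 2-to-1 game, discard vertices that lie on no edge of positive probability, and put
$$Y=U\times[K]^L,\qquad X=U'\times[M]^{2L}.$$
For an edge $e$ with endpoints $u,u'$, let $Y_e=\{u\}\times[K]^L$ and $X_e=\{u'\}\times[M]^{2L}$. Let $\nu$ be the distribution on $Y$ obtained by drawing an edge $e$ and then a uniform element of $Y_e$.

A *round in model $m$*, started from $s=(u,y)\in Y$ with selection $a\in[K]$, has three steps.

1. Draw an edge $e$ conditional on its first endpoint being $u$. Let $u'$ be its other endpoint.
2. Independently for each $i\in[L]$, fill the two positions $\phi_e^{-1}(i)$ of a string $z$ by sampling from $C_{a,m}(\cdot\mid y_i)$.
3. Output $x=(u',z)\in X$.

The MMDP runs two rounds. After each, the DM must name the true model. In model $m$ it evolves as follows.

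| Epoch | State | Action | Transition |
|---|---|---|---|
| 1 | $s_1\sim\nu$ | $a_1\in[K]$ | Run a round from $s_1$ with $a_1$ to get $x_1$. Draw $s_2\sim\nu$ independently. |
| 2 | $(x_1,s_2)$ | $(c_1,a_2)\in[M]\times[K]$ | If $c_1\ne m$, fail. Otherwise run a round from $s_2$ with $a_2$ to get $x_2$. |
| 3 | $x_2$ | $c_2\in[M]$ | Enter the goal if $c_2=m$. Otherwise fail. |

Failure is absorbing. A good labeling of the game tells the DM where to have the name of the model written and where to read it.

### 4.3. Analysis of the hard instances

When the game has no good labeling, the start and the output of a round are only weakly dependent. Define
$$h_-(t)=K^{-2\rho}t^{1+2\rho},\qquad h_+(t)=K^{\rho}t^{1-\rho}.$$

**Lemma 2.** *For every $\eta\in(0,1)$ there is $\delta_0=\delta_0(M,K,\eta)>0$ such that the following holds for every game of value at most $\delta_0$. Fix $m\in[M]$, a rule $a:Y\to[K]$, a set $B\subseteq Y$, and a function $f:X\to[0,1]$. Run a round in model $m$ from $s\sim\nu$ with selection $a(s)$, and put*
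$$P_e=\mathbb E[\mathbf 1_B(s)f(x)\mid e],\qquad t_e=\frac{|B\cap Y_e|}{|Y_e|}\cdot\frac1{|X_e|}\sum_{x\in X_e}f(x).$$
*Then $\mathbb E_e\,\mathrm{dist}\big(P_e,[h_-(t_e),h_+(t_e)]\big)\le\eta$.*

For fixed $K$, a round still leaks some information about the model, however small $\eta$ is. The second round makes this leak unprofitable. Suppose a policy usually names model 1 but diverts a fraction $t$ of its answers to other models. It loses roughly $t$ in model 1, where one wrong answer is fatal. It gains only roughly $t^2$ elsewhere, where two diverted answers are needed. The next lemma makes this comparison exact.

**Lemma 3.** *Suppose $\theta>0$ and $(8K^2M)^\theta\le2$. For $\alpha,\beta\in[0,1]$ define*
$$\Psi(\alpha,\beta)=\min\Big\{K^\theta(\alpha\beta)^{1-\theta},\ 1-K^{-\theta}\big(1-\min\{\alpha,\beta\}\big)^{1+\theta}\Big\}.$$
*Then $\sum_m\Psi(\alpha_m,\beta_m)\le1$ for all probability vectors $(\alpha_m)$ and $(\beta_m)$ on $[M]$.*

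**Remark 1.** The construction maps a satisfiable game to an MMDP in which one policy has value exactly 1 in every model. A recent preprint (OpenAI 2026) announces Fact 1 with $1$ in place of $1-\delta$. That result would replace $1-\varepsilon$ by $1$ in Theorem 1. None of our proofs uses it.

## 5. Solution methods

### 5.1. Elementary guarantees

**Proposition 2.** *For all $M,A,T$, we have $R^*(M,A,T)\ge\max\{1/M,\ A^{1-T}\}$.*

The first ratio is attained by the best single-model policy. The second is attained by one backward sweep of the method of Su and Petrik (2023), started from the uniformly random policy.

**Remark 2.** The Weight-Select-Update (WSU) heuristic of Steimle et al. proceeds backward and maximizes the $\lambda$-weighted value-to-go in each state. It has no positive ratio guarantee, as the following example shows.

Take two equally weighted models and two epochs. Model 1 starts in state $s$. Model 2 starts in $s$ with probability $\epsilon\in(0,1/2)$, and otherwise in an absorbing state $\dagger$ with no reward. List rewards as (model 1, model 2).

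* At $s$, action 1 pays $(1,0)$ and leads to $\dagger$ in model 1 and to $s'$ in model 2. Action 2 pays $(0,2)$ and leads to $\dagger$.
* At $s'$, action 1 pays $(0,3)$ and action 2 pays $(4,0)$. Terminal rewards are zero.

WSU chooses action 2 in both states and earns $\epsilon$. Choosing action 1 in both states is optimal in each model and earns $(1+3\epsilon)/2$. The error $(1+\epsilon)/2$ also exceeds the two-model bound stated as Proposition 10 in the manuscript version of Steimle et al., which is at most $3\epsilon/2$ here. Returning the best of the WSU policy and the single-model policies restores the ratio $1/M$.

### 5.2. An approximation algorithm for two epochs

The requirement of three epochs in Theorem 1 cannot be lowered, for any number of actions.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $M,A\ge2$,*
$$R^*(M,A,2)\ge\frac1M\Big(1+\frac c{\sqrt A}\Big).$$
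*If $A\ge4M^2$ and* P ≠ NP, *then $R^*(M,A,2)\le(AM)^{M/\sqrt A}/M$.*

For fixed $M$, the upper bound is $(1+O(\log A/\sqrt A))/M$. The gain over $1/M$ is therefore determined up to a logarithmic factor.

The algorithm rests on the observation that a policy can beat $1/M$ in two ways. It can reach states where one action serves several models, or it can send different models to different states. The first effect is linear in the first decision rule and can be maximized exactly. The second is an $\ell_1$ norm and can be approximated using Fact 3.

Together, our results determine the threshold up to a constant in the exponent for all parameters.

**Corollary 3.** *Assume* P ≠ NP. *There is an absolute constant $c'>0$ such that, for all $M,A,T\ge2$ and $N=\min\{M,A^{T-1}\}$,*
$$N^{-1}\le R^*(M,A,T)\le N^{-c'}.$$

## 6. Conclusions

We asked how much of the optimal weighted value can be guaranteed efficiently, and whether bounding the numbers of models, actions, and epochs helps. Unless P = NP, the answer is exactly $1/M$ once $T\ge T_0(M,A)$. The shortest horizon at which this happens lies between $\max\{3,\,1+\log_AM\}$ and $T_0(M,A)$. These bounds differ by at most an absolute constant factor, and they coincide for large $A$.

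The exact threshold for shorter horizons remains open, including the case of two models, two actions, and between 2 and 37 epochs. We have not optimized the constants. Our results are also worst-case statements, and they are compatible with the small optimality gaps reported for heuristics in practice. A guarantee explaining those gaps must use more than the number of models or the fact that only event risks are ambiguous. Monotonicity of disease progression is one candidate.

## Appendix A: Proofs

### Proof of Lemma 1

Each row of the channel is nonnegative and sums to one. Under a uniform input, the pair $(z,z')$ has probability
$$\frac1K\mathbf 1\{z=z'=m\}+\frac1K\Big(\frac K{M^2}-\mathbf 1\{z=z'=m\}\Big)=\frac1{M^2}.$$

Let $g$ on $[K]$ and $f$ on $[M]^2$ have mean zero and variance one. The conditional mean of $f$ is $f(m,m)$ given $y=a$, and $-f(m,m)/(K-1)$ given any other input. Since $\sum_{y\ne a}g(y)=-g(a)$,
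$$\mathbb E[gf]=\frac{g(a)f(m,m)}{K-1}.$$
Cauchy–Schwarz, applied to the covariance of each function with the indicator of a point, gives $g(a)^2\le K-1$ and $f(m,m)^2\le M^2-1$. Hence
$$(\mathbb E[gf])^2\le\frac{M^2-1}{K-1}\le\frac{M^2}K.\qquad\square$$

### Proof of Lemma 2

Put $\gamma=\eta/(6K)$. By Lemma 1, Fact 2 applies to each of the finitely many channels $C_{a,m}$. Let $\tau$ be valid for all of them with error $\gamma$. Set $\delta_0=\eta\gamma^2\tau^2/(4K)$, which does not depend on $L$.

For $k\in[K]$, define
$$g_{u,k}(y)=\mathbf 1\{(u,y)\in B,\ a(u,y)=k\},\qquad f_{u'}(z)=f(u',z).$$
Let $\mathbb E_{e,k}$ denote expectation when $y$ is uniform and $z$ is generated along $e$ with the fixed selection $k$ in model $m$. For an edge $e$ with endpoints $u,u'$,
$$P_e=\sum_{k=1}^K\mathbb E_{e,k}[g_{u,k}(y)f_{u'}(z)]. \tag{2}$$
Call $\phi_e^{-1}(i)$ the $i$th *block* of $z$. Under $\mathbb E_{e,k}$, the pairs consisting of $y_i$ and the $i$th block are independent and identically distributed, and $z$ is uniform.

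*Step 1: Smoothing.* Every function $F$ of independent uniform coordinates has an orthogonal Efron–Stein decomposition $F=\sum_IF_I$. The component $F_I$ depends only on the coordinates in $I$ and has mean zero in each of them. Moreover, $\mathrm{Inf}_i(F)=\sum_{I\ni i}\|F_I\|_2^2$.

Let $\tilde F=\sum_I(1-\gamma)^{|I|}F_I$. This is the average of $F$ after each coordinate is resampled independently with probability $\gamma$. If $F$ takes values in $[0,1]$, then so does $\tilde F$, the mean is unchanged, and
$$\sum_i\mathrm{Inf}_i(\tilde F)=\sum_I|I|(1-\gamma)^{2|I|}\|F_I\|_2^2\le1/\gamma. \tag{3}$$
We smooth $f_{u'}$ in its $2L$ individual coordinates, so $\tilde f_{u'}$ does not depend on the edge.

Fix $e$ and $k$, and abbreviate $g=g_{u,k}$ and $F=f_{u'}$. Viewed as a function of the $L$ blocks, $F$ has Efron–Stein components
$$F_{[I]}=\sum_{J:\,\phi_e(J)=I}F_J,$$
and the same formula holds for $\tilde F$. Every $J$ in this sum has $|J|\le2|I|$. The formula also shows that the influence of a block is at most the sum of the influences of its two coordinates.

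If $I\ne I'$, integrating over an index in their symmetric difference shows that components indexed by $I$ and $I'$ are uncorrelated. On components indexed by $I$, conditional expectation given $y$ is a tensor product of $|I|$ operators, each of norm at most $\rho$ by Lemma 1. Also,
$$F_{[I]}-(1-\gamma)^{|I|}\tilde F_{[I]}=\sum_{J:\,\phi_e(J)=I}\big(1-(1-\gamma)^{|I|+|J|}\big)F_J$$
has norm at most $3\gamma|I|\,\|F_{[I]}\|_2$. Since $n\rho^n\le1/2$ for every integer $n\ge0$, Cauchy–Schwarz gives
$$\big|\mathbb E_{e,k}[gF]-\mathbb E_{e,k}[\tilde g\tilde F]\big|\le3\gamma\sum_I|I|\rho^{|I|}\|g_I\|_2\|F_{[I]}\|_2\le2\gamma. \tag{4}$$

*Step 2: Decoding.* Define the lists
$$\mathcal L(u)=\{i:\mathrm{Inf}_i(\tilde g_{u,k})>\tau\text{ for some }k\},\qquad \mathcal L(u')=\{j:\mathrm{Inf}_j(\tilde f_{u'})>\tau/2\}.$$
By (3), their sizes are at most $K/(\gamma\tau)$ and $2/(\gamma\tau)$. Call $e$ *exceptional* if $\phi_e(\mathcal L(u'))$ meets $\mathcal L(u)$.

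Label each vertex by an independent uniform element of its list, or arbitrarily if the list is empty. Each exceptional edge is satisfied with probability at least $\gamma^2\tau^2/(2K)$. Since the game has value at most $\delta_0$, exceptional edges have total probability at most $\eta/2$.

*Step 3: The remaining edges.* If $e$ is not exceptional, then for every $k$ the functions $\tilde g_{u,k}$ and $\tilde f_{u'}$ satisfy the hypothesis of Fact 2, with blocks as the coordinates of $z$. Put $t_k=\mathbb Eg_{u,k}\,\mathbb Ef_{u'}$, so that $\sum_kt_k=t_e$. Fact 2, (2), and (4) give
$$\sum_kt_k^{1+2\rho}-3K\gamma\ \le\ P_e\ \le\ \sum_kt_k^{1-\rho}+3K\gamma .$$
By Jensen's inequality, the first sum is at least $h_-(t_e)$ and the second is at most $h_+(t_e)$. The distance in the lemma is therefore at most $3K\gamma=\eta/2$.

On an exceptional edge the distance is at most 1, because the interval contains $t_e$ and both $t_e$ and $P_e$ lie in $[0,1]$. Averaging over edges proves the lemma. $\square$

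### Proof of Lemma 3

The hypothesis implies $\theta<1/3$. For at most $M$ nonnegative numbers $w_m$, concavity gives
$$\sum_mw_m^{1-\theta}\le M^\theta\Big(\sum_mw_m\Big)^{1-\theta}. \tag{5}$$

*Case 1: Some index, say 1, has $\alpha_1,\beta_1\ge1/2$.* Put $t=1-\min\{\alpha_1,\beta_1\}\le1/2$. Then
$$\sum_{m\ne1}\alpha_m\beta_m\le(1-\alpha_1)(1-\beta_1)\le t^2.$$
By (5),
$$\sum_{m\ne1}\Psi(\alpha_m,\beta_m)\le(KM)^\theta t^{2-2\theta}=K^{-\theta}t^{1+\theta}\cdot(K^2M)^\theta t^{1-3\theta}.$$
The last factor satisfies $(K^2M)^\theta t^{1-3\theta}\le(8K^2M)^\theta/2\le1$. Adding $\Psi(\alpha_1,\beta_1)\le1-K^{-\theta}t^{1+\theta}$ proves the claim.

*Case 2: There is no such index.* We claim that $\sum_m\alpha_m\beta_m\le1/2$. This is clear if every $\alpha_m\le1/2$. Otherwise, say $\alpha_1>1/2$. Then $\beta_1<1/2$, and
$$\sum_m\alpha_m\beta_m\le\alpha_1\beta_1+(1-\alpha_1)(1-\beta_1)=\tfrac12+2(\alpha_1-\tfrac12)(\beta_1-\tfrac12)\le\tfrac12 .$$
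Now (5) gives $\sum_m\Psi(\alpha_m,\beta_m)\le(2KM)^\theta/2\le1$. $\square$

### Proof of Theorem 1

*Parameters.* Take $K=K_M$, $b=\lceil\log_2M\rceil$, and $\theta=5\rho=5/(256b)$. Then
$$\log_2(8K^2M)=35+5\log_2M+4\log_2b\le44b,$$
so $\theta\log_2(8K^2M)\le220/256$ and Lemma 3 applies.

Choose $\eta$ so small that $\eta':=h_+(\eta)+3\eta$ is at most $\varepsilon/(3M)$. Apply Fact 1 with $\delta=\min\{\varepsilon/2,\ \delta_0(M,K,\eta)\}$, and build the three-epoch MMDP of Section 4.2. Since $M,K,L$ are constants, this takes polynomial time. Always naming $m$ reaches the goal in model $m$, so $V_m=1$.

*Games of value at least $1-\delta$.* Let $\ell$ be an optimal labeling. For a round started from $(u,y)$, select $y_{\ell(u)}$. Given the output $(u',z)$, name $z_{\ell(u')}$. This is a deterministic Markov policy.

In model $m$, block $\ell(u)$ of $z$ equals $(m,m)$. If the edge is satisfied, that block contains position $\ell(u')$, so the policy names $m$. By a union bound over the two edges, $v^m\ge1-2\delta\ge1-\varepsilon$.

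*Games of value at most $\delta$.* By the observation following Definition 1, it suffices to bound $\sum_mv^m$ for deterministic policies. Fix one, with rules $a_1(s_1)$, $c_1(x_1,s_2)$, $a_2(x_1,s_2)$, and $c_2(x_2)$.

For the analysis, run the second round even when $c_1$ is wrong. Then $v^m$ is the probability, in model $m$, that $c_1=c_2=m$. The edges $e_1,e_2$ of the two rounds are independent, and we may draw them before everything else.

Given $(e_1,e_2)$, let $\alpha$ be the distribution of $c_1(x,s)$ for $(x,s)$ uniform on $X_{e_1}\times Y_{e_2}$. Let $\beta$ be the distribution of $c_2(x)$ for $x$ uniform on $X_{e_2}$. These are probability vectors on $[M]$, and they do not depend on the model.

**Claim.** *Fix $m\in[M]$ and $C,C'\subseteq[M]$. Put $Q=\mathbb P^m(c_1\in C,\ c_2\in C'\mid e_1,e_2)$ and $t=\alpha(C)\beta(C')$. There is a function $\zeta(e_1,e_2)\ge0$ with $\mathbb E\zeta\le\eta'$ such that*
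$$K^{-\theta}t^{1+\theta}-\zeta\ \le\ Q\ \le\ K^\theta t^{1-\theta}+\zeta .$$

To prove the claim, define for every $x\in X$
$$F(x,e_2)=\mathbb P^m\big(c_1(x,s_2)\in C,\ c_2(x_2)\in C'\ \big|\ e_2\big),$$
where the second round uses the selection $a_2(x,s_2)$.

For each fixed $x$, apply Lemma 2 with the rule $a_2(x,\cdot)$, the set $\{s:c_1(x,s)\in C\}$, and the function $\mathbf 1\{c_2(\cdot)\in C'\}$. Let $t(x,e_2)$ be the resulting product of means, and let $\zeta_0(x,e_2)$ be the resulting distance. Then
$$h_-(t(x,e_2))-\zeta_0(x,e_2)\le F(x,e_2)\le h_+(t(x,e_2))+\zeta_0(x,e_2),$$
and $\mathbb E_{e_2}\zeta_0(x,e_2)\le\eta$ for every $x$.

Average over $x\in X_{e_1}$, and write $\bar F$ and $\zeta_1$ for the averages of $F$ and $\zeta_0$. The average of $t(x,e_2)$ is $t$. Since $h_-$ is convex, $h_+$ is concave, and the two edges are independent,
$$h_-(t)-\zeta_1\le\bar F\le h_+(t)+\zeta_1,\qquad\mathbb E\zeta_1\le\eta. \tag{6}$$

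Next, $Q=\mathbb E^m[F(x_1,e_2)\mid e_1,e_2]$. For fixed $e_2$, the function $F(\cdot,e_2)$ maps $X$ to $[0,1]$ and does not depend on $e_1$. Apply Lemma 2 to the first round with this function, the rule $a_1$, and $B=Y$. This gives $\zeta_2(e_1,e_2)\ge0$ with
$$h_-(\bar F)-\zeta_2\le Q\le h_+(\bar F)+\zeta_2,\qquad\mathbb E\zeta_2\le\eta. \tag{7}$$

The function $h_+$ is increasing and subadditive on $[0,\infty)$. The function $h_-$ is increasing and 2-Lipschitz on $[0,1]$. Hence (6) and (7) yield
$$h_-(h_-(t))-\zeta\le Q\le h_+(h_+(t))+\zeta,\qquad \zeta:=h_+(\zeta_1)+2\zeta_1+\zeta_2 .$$
Concavity of $h_+$ gives $\mathbb E\zeta\le\eta'$. Finally, since $\rho\le1/4$ and $t\le1$,
$$h_+(h_+(t))=K^{2\rho-\rho^2}t^{(1-\rho)^2}\le K^\theta t^{1-\theta},$$
$$h_-(h_-(t))=K^{-4\rho-4\rho^2}t^{1+4\rho+4\rho^2}\ge K^{-\theta}t^{1+\theta}.$$
This proves the claim.

Now let $q_m=\mathbb P^m(c_1=c_2=m\mid e_1,e_2)$. We use the claim three times for each $m$.

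* With $C=C'=\{m\}$, it bounds $q_m$ from above, and $t=\alpha_m\beta_m$.
* With $C=[M]\setminus\{m\}$ and $C'=[M]$, it bounds $1-q_m$ from below, and $t=1-\alpha_m$.
* With $C=[M]$ and $C'=[M]\setminus\{m\}$, it bounds $1-q_m$ from below, and $t=1-\beta_m$.

Thus $q_m\le\Psi(\alpha_m,\beta_m)+\zeta^{(m)}$, where $\zeta^{(m)}$ is the sum of the three errors. Applying Lemma 3 for each pair of edges gives
$$\sum_mv^m=\mathbb E\sum_mq_m\le1+3M\eta'\le1+\varepsilon .$$

*Reduction to $A$ actions.* The three decisions have $K$, $MK$, and $M$ options. Replace a decision with $n$ options by $d=\lceil\log_An\rceil$ epochs in which the DM enters a string in $[A]^d$. The state records the original state and the digits entered so far. On the last digit, a fixed surjection from $[A]^d$ onto the options determines the original transition.

A deterministic Markov policy enters one fixed string from each original state. It therefore induces a deterministic Markov policy of the original MMDP with the same values, and every such original policy arises in this way. The result is a goal MMDP with $T_0(M,A)$ epochs. Additional epochs are spent in the absorbing states. As before, the bound for deterministic policies extends to $\Pi^{MR}$. $\square$

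### Proof of Corollary 1

In Theorem 1, multiply the reward of model $m$ by $V_m$. In terms of the original values, the objective becomes $\sum_m\lambda_mV_mv^m(\pi)$, which gives the stated gap.

With equal weights and $V_m=1$, the gap is $1-\varepsilon$ versus $(1+\varepsilon)/M$. Policies can be evaluated in polynomial time. For small $\varepsilon$, an algorithm with a constant ratio above $1/M$ would therefore distinguish the two cases. Proposition 2 supplies the matching lower bound. $\square$

### Proof of Corollary 2

Take an instance from Theorem 1 with equal weights and $T=T_0(M,A)$. Let $p=M^{-1}\sum_mp^m$. Split each transition into two steps.

First, move from $s$ under action $a$ to a new state $(s,a,s')$ with probability $p(s'\mid s,a)$ and no event risk. Only triples with positive probability are included. Second, whatever the action, the common kernel moves from $(s,a,s')$ to $s'$, and the event risk is
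$$\bar p^m(s,a,s')=1-\frac{p^m(s'\mid s,a)}{M\,p(s'\mid s,a)}\in[0,1].$$

In model $m$, the two steps lead from $s$ to $s'$ with probability $p^m(s'\mid s,a)/M$. The only reward is terminal, so every value is multiplied by $M^{-T}$. Approximation ratios are unchanged. $\square$

### Proof of Proposition 1

Given a Max-Cut instance, take two equally weighted models. The initial state is a random edge, drawn in proportion to its weight. The first action orients the edge. Model 1 moves to its tail and model 2 to its head. At a vertex, the DM names a model and receives 1 if correct.

The second decision rule defines a cut, say of relative weight $w$. With the best orientations, both models succeed on each cut edge and exactly one succeeds on every other edge. The weighted value is then $(1+w)/2$.

The maximum cut has relative weight $w^*\ge1/2$. An algorithm with ratio $R$ thus yields a cut with
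$$w\ge Rw^*-(1-R)\ge(3R-2)w^*.$$
Approximating Max-Cut within any constant above $16/17$ is NP-hard (Håstad 2001). Hence $R\le50/51$. $\square$

### Proof of Proposition 2

An optimal policy for model $m$ has weighted value at least $\lambda_mV_m$. By (1), the best of these $M$ policies has value at least $W^*/M$.

For the second ratio, let $\pi^*$ be a deterministic optimal policy. Let $\pi'$ act uniformly at random before epoch $T$ and follow $\pi^*$ at epoch $T$. In each model, every trajectory has at least $A^{1-T}$ times as much probability under $\pi'$ as under $\pi^*$. Hence $W(\pi')\ge A^{1-T}W^*$.

Start from the uniform policy. For $t=T,\dots,1$, replace the rule at epoch $t$ by a best deterministic rule, holding the others fixed. Each step takes polynomial time, because $W$ is then a sum of affine functions, one for each state. The first step reaches a value of at least $W(\pi')$, and later steps do not decrease it. $\square$

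### Proof of Theorem 2

**The upper bound.** Take $K=A$ in Section 4.2 and use only one round. The DM makes a selection at $s\sim\nu$, observes the output $x$, and names a model through a fixed surjection $[A]\to[M]$. A correct name earns 1.

If the game has value at least $1-\delta$, the labeling policy earns at least $1-\delta$ in every model. If it has value at most $\delta_0(M,K,\eta)$, fix a deterministic policy and let $\beta_m$ be the fraction of $X_e$ on which it names $m$. Lemma 2 with $B=Y$, followed by concavity, gives
$$\sum_mv^m\le\mathbb E_e\sum_mK^\rho\beta_m^{1-\rho}+M\eta\le(KM)^\rho+M\eta .$$
Take equal weights, and let $\eta$ and $\delta\le\delta_0$ be arbitrarily small. Fact 1 then gives the upper bound.

**The algorithm.** Instances with one model or one epoch are solved exactly by Proposition 2. The claimed ratio decreases in $M$ and $A$, so we may assume exactly $M\ge2$ models, $A$ actions, and two epochs.

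*Step 1: Decomposing the objective.* For a second-epoch state $x$, let $\bar r^m(x,a')$ be the second-epoch reward plus the expected terminal reward. Put $r_*^m(x)=\max_{a'}\bar r^m(x,a')$ and $\hat r^m(x,a')=\bar r^m(x,a')/r_*^m(x)$, with $0/0=1$. Define
$$w_{x,m}(s,a)=\lambda_m\mu^m(s)\,p_1^m(x\mid s,a)\,r_*^m(x).$$
To include first-epoch rewards, add an index $x=\circ$ with $w_{\circ,m}(s,a)=\lambda_m\mu^m(s)r_1^m(s,a)$ and $\hat r^m(\circ,\cdot)=1$.

For a deterministic first-epoch rule $\sigma$, let $\omega_{x,m}=\sum_sw_{x,m}(s,\sigma(s))$ and $\bar\omega_x=M^{-1}\sum_m\omega_{x,m}$. The best completion of $\sigma$ is found state by state and has value
$$W(\sigma)=\sum_x\max_{a'}\sum_m\omega_{x,m}\hat r^m(x,a').$$
Define
$$Z(\sigma)=\sum_{x,m}\omega_{x,m},\qquad E(\sigma)=W(\sigma)-Z(\sigma)/M,$$
$$G(\sigma)=\sum_x\bar\omega_x\Big(\max_{a'}\sum_m\hat r^m(x,a')-1\Big),\qquad D(\sigma)=\sum_{x,m}|\omega_{x,m}-\bar\omega_x|.$$

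Since $0\le\hat r\le1$, we have $W\le Z$. For each $x$ the deviations $\omega_{x,m}-\bar\omega_x$ sum to zero, so $|E-G|\le D/2$. Serving the model with the largest $\omega_{x,m}$ at each $x$ shows that
$$E\ge\sum_x\big(\max_m\omega_{x,m}-\bar\omega_x\big)\ge D/(2M).$$
Therefore, for every rule,
$$E\le G+D/2,\qquad D\le2ME,\qquad G\le(M+1)E. \tag{8}$$

*Step 2: Approximately maximizing $D$.* Suppose each state has a nonempty set of admissible actions. We show how to find an admissible rule $\sigma_D$ such that $D(\sigma)\le C\sqrt A\,D(\sigma_D)$ for all admissible $\sigma$, where $C$ is an absolute integer constant.

Write $D(\sigma)=\|\sum_sd(s,\sigma(s))\|_1$, where
$$d(s,a)_{x,m}=w_{x,m}(s,a)-M^{-1}\sum_{m'}w_{x,m'}(s,a).$$
Fix an admissible rule $\sigma_0$. For a sign vector $\xi$, define $t_s(\xi)\in\mathbb R^A$ to have entry $\langle d(s,a)-d(s,\sigma_0(s)),\xi\rangle$ at each admissible $a$, and zero elsewhere.

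Let $H$ consist of $A$ columns of a Hadamard matrix whose order $n$ is a power of two with $A\le n<2A$. Since $H^\top H=nI$ and the entries of $H$ are $\pm1$, every $t\in\mathbb R^A$ satisfies
$$\|t\|_\infty\le n^{-1}\|Ht\|_1\le\|t\|_2\le\sqrt A\,\|t\|_\infty. \tag{9}$$
Put $J(\xi)=n^{-1}\sum_s\|Ht_s(\xi)\|_1$. By (9) and $\ell_1$–$\ell_\infty$ duality, every admissible rule has
$$D(\sigma)\le D(\sigma_0)+\max_\xi J(\xi).$$

The function $J$ is the $\ell_1$ norm of an explicit linear function of $\xi$. Fact 3 therefore finds a $\xi$ with $J(\xi)\ge c_0\max J$. Let $\sigma_+$ and $\sigma_-$ choose, at each $s$, admissible actions with the largest and smallest entries of $t_s(\xi)$. The entry at $\sigma_0(s)$ is zero, so these two entries differ by at least $\|t_s(\xi)\|_\infty$. Hence
$$D(\sigma_+)+D(\sigma_-)\ge\sum_s\|t_s(\xi)\|_\infty\ge J(\xi)/\sqrt A .$$
The best of $\sigma_0,\sigma_+,\sigma_-$ serves as $\sigma_D$, with $C=\lceil1+2/c_0\rceil$.

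*Step 3: The candidates.* Put
$$w(s,a)=\sum_{x,m}w_{x,m}(s,a),\qquad w^*(s)=\max_aw(s,a),\qquad Z^*=\sum_sw^*(s).$$
Then $W^*\le Z^*\le\sum_m\lambda_mV_m$. Let $\kappa=1/(36(C+2)\lceil\sqrt A\,\rceil)$, and call $a$ admissible at $s$ if $w(s,a)\ge(1-8\kappa)w^*(s)$.

Compute $\sigma_D$ by Step 2. Also compute an admissible rule $\sigma_G$ maximizing $G$, which is possible because $G$ is a sum of one term for each $s$. Return the best among the completions of these two rules and the $M$ single-model optimal policies.

*Step 4: The guarantee.* If $W^*\le(1-\kappa)Z^*$, the best single-model policy earns at least $Z^*/M\ge(1+\kappa)W^*/M$.

Otherwise, an optimal rule $\sigma^*$ has $Z(\sigma^*)\ge W^*>(1-\kappa)Z^*$. Let $I$ be the set of states where its action is not admissible. Then
$$8\kappa\sum_{s\in I}w^*(s)\le Z^*-Z(\sigma^*)<\kappa Z^* .$$
Change $\sigma^*$ on $I$ to obtain an admissible rule $\sigma'$. All contributions to $W$ are nonnegative, and state $s$ contributes at most $w^*(s)$. Hence
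$$W(\sigma')\ge W^*-Z^*/8\ge3Z^*/4.$$
Since $M\ge2$, it follows that $E(\sigma')\ge Z^*/4$. On the other hand, (8) gives
$$E(\sigma')\le G(\sigma_G)+\tfrac12C\sqrt A\,D(\sigma_D)\le(C+2)M\sqrt A\,\max\{E(\sigma_G),E(\sigma_D)\}.$$
So one of $\sigma_G,\sigma_D$ has $E\ge9\kappa Z^*/M$. Being admissible, it also has $Z\ge(1-8\kappa)Z^*$. Its value is therefore
$$Z/M+E\ge(1+\kappa)Z^*/M\ge(1+\kappa)W^*/M.$$
Since $\kappa\ge c/\sqrt A$ with $c=1/(72(C+2))$, the theorem follows. $\square$

### Proof of Corollary 3

The lower bound is Proposition 2. For the upper bound, note that $R^*$ is nonincreasing in each argument. Put $M'=\lfloor N^{1/16}\rfloor$, and first suppose that $N$ exceeds a sufficiently large absolute constant $N_0$.

If $T\ge3$, then $\lfloor T/3\rfloor\ge(T-1)/4$, and so
$$M'K_{M'}\le(M')^4\le N^{1/4}\le A^{\lfloor T/3\rfloor}.$$
Thus $T_0(M',A)\le T$, and Corollary 1 gives $R^*(M,A,T)\le1/M'$.

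If $T=2$, then $N\le A$, and Theorem 2 gives
$$R^*(M,A,2)\le R^*(M',N,2)\le(NM')^{M'/\sqrt N}/M'\le2/M'.$$

In both cases $R^*\le N^{-1/32}$ when $N_0$ is large enough. For $2\le N\le N_0$, Proposition 1 gives $R^*\le50/51$. Any $c'\in(0,1/32]$ with $N_0^{-c'}\ge50/51$ therefore works. $\square$
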